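# Which Variational Families Can Trap a Gradient Flow over Variational Parameter Space?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational inference (VI) with mixtures can be posed as the minimization of a Kullback–Leibler (KL) divergence over distributions on a variational parameter space. We ask which component families make this problem free of spurious local minima for every target, when components may be moved, reweighted and split locally. Among elliptical location–scale families in any dimension, the answer is exactly the Gaussian and Student families. Among the conjugate families of regular exponential models, it is the Gaussian family alone. Thus Beta, Gamma, Dirichlet and Wishart mixtures have spurious minima. These minima attract preconditioned Wasserstein gradient descent for every preconditioner and every number of particles, even when the target is a finite mixture from the family. For Gaussian and Student components, we show that approximate local minimizers are close to the target, with no assumption of log-concavity and no lower bound on the scales.

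## 1 Introduction

VI approximates a target density $\pi$ by minimizing the KL divergence over a tractable family. Mixtures are a standard way to enlarge the family. Nguyen, Sakurai and Mamitsuka (2025) optimize the mixing distribution by a preconditioned Wasserstein gradient flow over the parameters of the components, combined with mirror descent on the weights. With one particle, their scheme reduces to black-box VI or natural-gradient VI. Their framework allows any component family, and their analysis concerns stationarity rather than global optimality.

Our work starts from a question raised by this freedom: *for which component families is every local minimum of the objective global, whatever the target?* Approximation theory does not separate the usual candidates, because mixtures of Gaussian, logistic, Beta or Gamma densities are all dense. We show that optimization separates them sharply.

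In summary, our contributions are as follows.

First, we *classify the families without spurious minima* in the two standard settings. For the location–scale families of black-box VI, the only symmetric examples are Gaussian and Student (Theorem 2). For the exponential families of natural-gradient VI, nondegenerate spurious minima are absent exactly when the sufficient statistic lies on a convex quadric. Among conjugate families, this leaves only the Gaussian (Theorem 3).

Second, we show that *neither preconditioning, weight updates nor more particles removes a nondegenerate spurious minimum* (Theorem 4). Such minima can be arbitrarily bad (Proposition 5). They already occur when Beta mixtures are fitted to a logit-normal density (Proposition 7).

Third, we prove a *uniform guarantee for Gaussian and Student components*. On a sublevel set of the objective, every mixture that is far from a smooth target admits a local improvement of definite size (Theorem 6). Hence local search with any fixed radius converges to the target from every initialization.

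## 2 Related Work

We first recall the gradient flow and the notion of locality that suits it. We then compare our results with earlier work on mixtures.

### 2.1 Gradient Flows over Variational Parameter Space

Let $\Omega\subset\mathbb R^k$ be open and convex. Let $q_\lambda$, $\lambda\in\Omega$, and $\pi$ be positive probability densities with respect to a $\sigma$-finite measure $dz$ on a Borel subset of a Euclidean space. For a distribution $\rho$ on $\Omega$ and a function $h$, put
$$q_\rho=\int q_\lambda\,d\rho(\lambda),\qquad \mathcal L(\rho)=\mathrm{KL}(q_\rho\|\pi),\qquad u_h(\lambda)=\int h\,q_\lambda\,dz .$$
We write $h_\rho=\log(q_\rho/\pi)$ and $u_\rho=u_{h_\rho}$. Whenever $h_\rho$ is integrable under $q_\rho$ and $q_{\rho'}$,
$$\mathcal L(\rho')-\mathcal L(\rho)=\int u_\rho\,d(\rho'-\rho)+\mathrm{KL}(q_{\rho'}\|q_\rho).\tag{1}$$
Thus $u_\rho$ is the first variation of $\mathcal L$, up to a constant. For a continuous, symmetric, positive-definite preconditioner $C(\lambda)$, the update of Nguyen et al. (2025) is
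$$\bar\rho_n=(I-\eta\,C\nabla u_{\rho_n})_\#\rho_n,\qquad \rho_{n+1}\propto e^{-\eta u_{\bar\rho_n}}\bar\rho_n .\tag{2}$$
We study (2) with exact expectations. The Gaussian formulas printed in that paper contain a further term, obtained by differentiating $q_\rho$, which is not part of (2).

### 2.2 Local Minima and Component Splitting

We have $W_\infty(\rho,\rho')\le r$ when $\rho'$ is obtained from $\rho$ by moving each piece of mass by at most $r$. This covers moving components, splitting them, and exchanging weight between neighbors.

Fukumizu, Akaho and Amari (2002) gave a second-order criterion for the stability of a duplicated mixture component and used it to split Gaussians. Liu, Wu and Wang (2019) identified splitting with steepest descent in $W_\infty$. Their splitting matrix is $\nabla^2u_\rho$, and a stationary state is stable when this matrix is positive definite. We use their notion of locality and their criterion. We determine the families for which the criterion can ever be met. We also treat the degenerate case, which a second-order test leaves open.

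### 2.3 Mixture Landscapes and Parameter Equations

Wasserstein flows for mixture VI were studied by Lambert et al. (2022), Huix et al. (2024) and Petit-Talamon et al. (2025), all with Gaussian components. For likelihood maximization with Gaussian location mixtures, Wang et al. (2026) construct a suboptimal attracting fixed point in the plane, while arXiv:2612.34252 proves that the population landscape on the line is benign. These works fix the family in advance.

The heat equation satisfied by Gaussian densities is central to the theory of over-fitted mixtures (Ho and Nguyen, 2015). The Student kernel solves the extension equation of Caffarelli and Silvestre (2007). Le et al. (2026) use such identities to prove that infinite Gaussian, Student, Beta and Dirichlet mixtures are not identifiable. We claim no novelty for these equations. Non-identifiability does not answer our question, since the first two of these families have no spurious minima and the last two do. To our knowledge, the classification and the uniform guarantee below are new.

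## 3 Main Results

### 3.1 Traps and a Minimum Principle

Call $h$ *admissible* if it is integrable under every $q_\lambda$. A *trap* for $\pi$ is a $W_\infty$-local minimizer $\rho$ of $\mathcal L$ such that $0<\mathcal L(\rho)<\infty$ and $h_\rho$ is admissible. A family is *trap-free* if no target has a trap.

For compact $\mathcal K\subset\Omega$, put
$$\bar q_{\mathcal K}=\sup_{\mathcal K}q_\lambda,\qquad G_{\mathcal K}=1+\sup_{\mathcal K}\big(|\nabla_\lambda\log q_\lambda|+\|\nabla_\lambda^2\log q_\lambda\|\big),\qquad \|h\|_{\mathcal K}=\int|h|\,G_{\mathcal K}^2\,\bar q_{\mathcal K}\,dz .$$
Some results use the following assumptions.

**(A1)** The map $\lambda\mapsto q_\lambda(z)$ is $C^2$, and $\int G_{\mathcal K}^3\bar q_{\mathcal K}\,dz<\infty$ for every compact $\mathcal K$.

**(A2)** Finite mixtures are $L^1$-dense among probability densities.

Assumption (A1) holds for exponential families, and for Gaussian, Student, Pearson IV and logistic location–scale families. By differentiation under the integral and Taylor's formula, it gives, on a compact convex $\mathcal K$,
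$$|u_h|,\ |\nabla u_h|,\ \|\nabla^2u_h\|\le\|h\|_{\mathcal K},\qquad \mathrm{KL}(q_{\lambda'}\|q_\lambda)\le\tfrac12\|1\|_{\mathcal K}\,|\lambda'-\lambda|^2.\tag{3}$$

**Proposition 1.** (Reduction to the first variation).

(a) *If $h$ is bounded and not a.e. constant, and $u_h$ has a local minimum at $\lambda_0$, then $\delta_{\lambda_0}$ is a trap for $\pi\propto q_{\lambda_0}e^{-h}$.*

(b) *Assume (A1). If $\rho$ is a trap, then $u_\rho$ has a local minimum.*

The proof is in Appendix A. Under (A1), a family is therefore trap-free if it satisfies the following minimum principle.

**(MP)** If $h$ is admissible and $u_h$ has a local minimum, then $h$ is a.e. constant.

In the other direction, we look for $h$ with
$$\nabla u_h(\lambda_0)=0,\qquad\nabla^2u_h(\lambda_0)\succ0.\tag{4}$$
We call $\delta_{\lambda_0}$ a *nondegenerate trap* if $h=\log(q_{\lambda_0}/\pi)$ satisfies (4) and $\|h\|_{\mathcal K}<\infty$ for every compact $\mathcal K$.

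### 3.2 Classification of Trap-Free Families

**Location–scale families.** Let $X$ have a positive density $p$ on $\mathbb R^d$. Let $q_\lambda$ be the density of $\mu+BX$, where $\lambda=(\mu,B)$. The family is *scalar*, *diagonal* or *full* according as $B$ ranges over positive multiples of $I$, positive diagonal matrices, or symmetric positive-definite matrices. We use the Frobenius norm for $B$.

A Student density is proportional to $(1+x^\top Nx)^{-(\nu+d)/2}$, with $N\succ0$ and $\nu>0$. A Pearson IV density on $\mathbb R$ is an affine image of one proportional to $(1+x^2)^{-(\nu+1)/2}e^{\kappa\arctan x}$, with $\nu>0$ and $\kappa\in\mathbb R$.

**Theorem 2.** (Location–scale families).

(a) *If $p$ is even, the scalar family is trap-free if and only if $p$ is Gaussian or Student.*

(b) *If $p$ is spherically symmetric, the same equivalence holds for the diagonal family and for the full family.*

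(c) *If $p(x)=\prod_ip_i(x_i)$, the diagonal family is trap-free if and only if every $p_i$ is Gaussian or Pearson IV.*

*In the negative cases of (a) and (b), condition (4) holds at $(0,I)$ for a smooth $h$ that is bounded together with its derivatives.*

The proof is in Appendix B. No smoothness or moment condition is imposed on $p$, so the theorem covers Laplace as well as logistic components.

**Exponential families.** Let $q_\lambda=\exp(\lambda\cdot T-\psi(\lambda))$ be a minimal exponential family with $T$ injective. The base measure is absorbed into $dz$, and $\Omega$ is the interior of the natural parameter space. A *convex quadric* is a set $\{t:t^\top At+b\cdot t+c=0\}$ with $A\succeq0$ and $A\ne0$.

By a *conjugate family* we mean the case $T(z)=(z,-\Lambda(z))$ with Lebesgue measure on $\mathcal Z\subset\mathbb R^d$. Here $\Lambda$ is the log-partition function of a minimal exponential model whose natural parameter space $\mathcal Z$ is open (Diaconis and Ylvisaker, 1979). Up to a change of variable, the Beta, Gamma, Dirichlet and Wishart families have this form.

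**Theorem 3.** (Exponential families).

(a) *If $T$ lies a.e. on a convex quadric, no admissible $h$ satisfies (4) at any point. Otherwise, for every $\lambda_0$, some bounded $h$ satisfies (4).*

(b) *If $T$ lies a.e. on an ellipsoid or an elliptic paraboloid, the family is trap-free.*

(c) *A conjugate family is trap-free if and only if $\Lambda$ is quadratic, that is, the family is Gaussian. In every other conjugate family, each member is a nondegenerate trap for some target.*

The proof is in Appendix C. Part (b) includes the von Mises–Fisher family and product distributions on $\{-1,1\}^d$.

### 3.3 Traps Attract Every Preconditioned Flow

We next show that the negative cases obstruct the update (2) itself.

**Theorem 4.** (Attraction). *Assume (A1), and let $\delta_{\lambda_0}$ be a nondegenerate trap. For every preconditioner there are $r,\eta_0,c,M'>0$ with the following property. If $0<\eta\le\eta_0$ and $\rho_0$ is any distribution supported within distance $r$ of $\lambda_0$, then the iterates (2) satisfy*
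$$\int|\lambda-\lambda_0|^2d\rho_n+\big|\mathcal L(\rho_n)-\mathcal L(\delta_{\lambda_0})\big|\le M'(1-c\eta)^n .$$
*The same holds if the weight update is omitted.*

The proof is in Appendix D. The constants do not depend on the number of particles, which may be infinite. The next result shows that the failure persists when the model is exactly specified.

**Proposition 5.** *Assume (A1) and (A2), and suppose that a bounded $h$ satisfies (4). For any $0<a<b$, there is a target that is a finite mixture from the family and has a nondegenerate trap with $a<\mathcal L<b$. Moreover, (A2) holds for all the location–scale and conjugate families above.*

The proof is in Appendix E.

**Remark 1.** Conversely, let $\rho$ be compactly supported, with all the norms $\|h_\rho\|_{\mathcal K}$ finite. The descent estimates in Appendix D do not use convexity, so under (A1) small steps of (2) decrease $\mathcal L$ near $\rho$. If $\rho$ is asymptotically stable in $W_\infty$ for such steps, it is therefore a local minimizer. In a trap-free family this forces $q_\rho=\pi$.

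### 3.4 A Uniform Guarantee for Gaussian and Student Components

The absence of traps leaves open that local improvements become negligible as the number of components grows or their scales degenerate. We now exclude this. Let $\mathcal P_c$ be the set of compactly supported distributions on $\Omega$, and put
$$\Delta_r(\rho)=\mathcal L(\rho)-\inf\{\mathcal L(\rho'):\rho'\in\mathcal P_c,\ W_\infty(\rho,\rho')\le r\}.$$

**(A3)** The target is $\pi=e^{-f}$, where $f\in C^2(\mathbb R^d)$ and $\nabla^2f\preceq\beta I$ for some $\beta>0$. If $p$ is Student with $\nu\le2$, then also $f\le c(1+|z|^\gamma)$ for some $c$ and some $0<\gamma<\nu$.

**Theorem 6.** (Approximate local minimizers). *Let $p$ be Gaussian or Student, let the family be scalar, diagonal or full, and assume (A3). For all $r,M,\varepsilon>0$ there is $\delta>0$ such that every $\rho\in\mathcal P_c$ with $\mathcal L(\rho)\le M$ and $\Delta_r(\rho)\le\delta$ satisfies $\|q_\rho-\pi\|_1\le\varepsilon$.*

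The proof is in Appendix F. By *local search with radius $r$* we mean any sequence in $\mathcal P_c$ with
$$W_\infty(\rho_n,\rho_{n+1})\le r,\qquad \mathcal L(\rho_{n+1})\le\mathcal L(\rho_n)-\tfrac12\Delta_r(\rho_n).$$
The gains $\Delta_r(\rho_n)$ are summable, so in the setting of Theorem 6 we have $q_{\rho_n}\to\pi$ in $L^1$.

**Corollary.** *Let $p$ be spherically symmetric with finite variance, and let $-\log p$ be $C^2$ with Hessian bounded above. Take any of the three scale structures. Local search converges to the target in total variation, for every target satisfying (A3), every radius and every initialization, if and only if $p$ is Gaussian or Student.*

For the "only if" part, take $h$ from Theorem 2. The target $\pi\propto pe^{-h}$ satisfies (A3), and $\delta_{(0,I)}$ is a strict local minimizer by (1). Local search with a small radius never leaves it.

## 4 A Worked Example

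The targets above are constructed by a separation argument. Traps also occur for familiar targets.

**Proposition 7.** *For Beta components, every logit-normal target with location zero has a nondegenerate trap.*

*Proof.* Write the Beta variable as $(1+\tanh z)/2$, and put $\tau=\log\cosh z$. The components become $q_{(\xi,n)}\propto e^{\xi z-n\tau}$ with $|\xi|<n$, and the target becomes $\mathcal N(0,s^2)$.

The divergence $\mathrm{KL}(q_{(0,n)}\|\pi)$ tends to infinity as $n\to0$, when mass escapes, and as $n\to\infty$, when mass concentrates at a point. Let $n_0$ be a minimizer. We take expectations under $q_{(0,n_0)}$.

Up to a constant, $\log(q_{(0,n_0)}/\pi)$ equals $h=z^2/(2s^2)-n_0\tau-c$, with $c$ chosen so that $\mathbb Eh=0$. Symmetry gives $\mathbb E[hz]=0$, and minimality in $n$ gives $\mathbb E[h\tau]=0$. Hence, at $(0,n_0)$,
$$\nabla u_h=0,\qquad\nabla^2u_h=\mathrm{diag}\big(\mathbb E[hz^2],\,\mathbb E[h\tau^2]\big).$$
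The first entry equals $2s^2\mathbb E[h^2]>0$.

For the second entry, note that $d(z^2)/d\tau=2z/\tanh z$ increases with $|z|$. So $h$ is a strictly convex function of $\tau$. Since it is orthogonal to $1$ and $\tau$, it changes sign at least twice. It therefore has signs $+,-,+$, with zeros $\tau_1<\tau_2$. Thus $\mathbb E[h\tau^2]=\mathbb E[h(\tau-\tau_1)(\tau-\tau_2)]>0$. The norms $\|h\|_{\mathcal K}$ are finite because $h$ grows quadratically. ∎

By Theorem 4, any number of Beta components started near this single Beta density collapse onto it under (2) with small steps.

## 5 Conclusions

Whether the mixture objective has spurious local minima is governed by the component family. The trap-free families found here satisfy an elliptic or parabolic equation in their parameters. For the other families in our classification, spurious minima exist, and the nondegenerate ones attract every preconditioned flow.

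The positive results have two limitations. First, they allow components to split, so they do not imply that (2) converges globally with a fixed number of particles. Second, Theorem 6 is proved by compactness and gives no rate, and we do not claim that a step of local search can be computed efficiently.

## A Proof of Proposition 1

(a) The function $\log(q_{\lambda_0}/\pi)$ equals $h$ plus a constant. Hence it is admissible, and $0<\mathcal L(\delta_{\lambda_0})<\infty$. For $\rho=\delta_{\lambda_0}$ and $\rho'$ supported near $\lambda_0$, both terms on the right of (1) are nonnegative.

(b) Let $\rho$ minimize $\mathcal L$ within $W_\infty$-distance $r$. Choose an open ball $U$ of diameter less than $r$, with closure in $\Omega$ and $m=\rho(U)>0$. Put $\alpha=\rho|_U/m$. For $\lambda'\in U$ and $0<s\le m$, the distribution $\rho_s=\rho+s(\delta_{\lambda'}-\alpha)$ is within distance $r$ of $\rho$.

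With $w=(q_{\lambda'}-q_\alpha)/q_\rho$ and $\Psi(x)=(1+x)\log(1+x)-x$, we have
$$\mathrm{KL}(q_{\rho_s}\|q_\rho)=\int\Psi(sw)\,q_\rho\,dz .$$
This is finite at $s=m$, by joint convexity of KL and (3). Since $\Psi(sw)/s$ decreases to $0$ as $s\downarrow0$, the divergence is $o(s)$. Now (1) gives $u_\rho(\lambda')\ge\int u_\rho\,d\alpha$ for every $\lambda'\in U$. So $u_\rho$ attains its minimum over $U$, at $\alpha$-almost every point. ∎

## B Proof of Theorem 2

We first give three lemmas.

**Lemma 8.** *Let $\mathcal H$ be a vector space of functions $h$ for which $u_h$ is $C^2$. If no $h\in\mathcal H$ satisfies (4), then there are a nonzero matrix $A\succeq0$ and a vector $b$ such that*
$$\operatorname{tr}\big(A\nabla^2u_h(\lambda_0)\big)+b\cdot\nabla u_h(\lambda_0)=0\qquad\text{for all }h\in\mathcal H.\tag{5}$$

*Proof.* The subspace $\{\nabla^2u_h(\lambda_0):\nabla u_h(\lambda_0)=0\}$ misses the open cone of positive-definite matrices. By separation, some nonzero $A\succeq0$ is orthogonal to it. The functional $h\mapsto\operatorname{tr}(A\nabla^2u_h(\lambda_0))$ then vanishes on the kernel of $h\mapsto\nabla u_h(\lambda_0)$, so it factors through that map. ∎

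The next lemma solves the equation of Pearson (1895).

**Lemma 9.** *Let $g$ be an a.e. positive probability density on $\mathbb R$. Suppose that $(Qg)'=\ell g$ in distributions, where $\ell$ is affine and $Q\ge0$ is a nonzero polynomial of degree at most two. Then $Q$ has no real zero, and $g\propto Q^{-1}\exp\int\ell/Q$. In particular, $g$ is Gaussian or Pearson IV.*

*Proof.* On each interval where $Q>0$, the formula holds with a positive constant. Suppose that $Q(y_0)=0$. Then $Q$ is a multiple of $(y-y_0)^2$, so $g=c_\pm|y-y_0|^je^{-b/(y-y_0)}$ on the two sides of $y_0$. Integrability at infinity requires $j<-1$. On one side the exponential factor is at least $1$, so $g$ is not integrable at $y_0$, a contradiction. Finally, a constant $Q$ gives a Gaussian, and a positive quadratic $Q$ gives Pearson IV. ∎

**Lemma 10.** *Let $p$ be Gaussian, Student or Pearson IV, and let $p_{y,s}$ be the density of $y+sX$. Let $H\in L^1(p)$ and $U(y,s)=\int Hp_{y,s}$. Suppose that $U(y,s)\ge U(0,1)$ for all $(y,s)$ near $(0,1)$, where in the Gaussian case only $s<1$ is required. Then $H$ is a.e. constant.*

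*Proof.* An affine change of variable puts $p$ in standard form. The ratio $p_{y,s}/p$ and its derivatives in $(y,s)$ are bounded in $x$, locally uniformly in $(y,s)$, provided $s<1$ in the Gaussian case. So $U$ is smooth there.

*Gaussian case.* For fixed $x$, the function $(y,t)\mapsto p_{y,\sqrt t}(x)$ solves $\partial_t=\frac12\Delta_y$. The heat-ball mean value formula (Evans, 2010, §2.3.2) therefore gives
$$p=\int p_{y,s}\,d\omega(y,s).$$
Here $\omega$ is a probability measure with an a.e. positive density on an open subset of $\{s<1\}$, which can be taken arbitrarily close to $(0,1)$. By Fubini's theorem, $\int(U-U(0,1))\,d\omega=0$. Hence $U$ is constant on an open set. Fixing $s$ and using uniqueness of the Laplace transform in $y$ gives $H=U(0,1)$ a.e.

*Other cases.* Differentiation shows that $p_{y,s}(x)$, and hence $U$, solves
$$\Delta_yU+\partial_s^2U+\frac{1-\nu}{s}\,\partial_sU+\frac\kappa s\,\partial_yU=0\qquad(s>0),$$
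where the last term is absent for Student densities. By the strong maximum principle (Gilbarg and Trudinger, 2001, Theorem 3.5), $U$ is constant near $(0,1)$. Solutions of an elliptic equation with analytic coefficients are analytic, so $U$ is constant everywhere.

Finally, $U(\cdot,s)\to H$ in $L^1_{\rm loc}$ as $s\to0$. Indeed, the kernels form an approximate identity, and $p_{y,s}(x)\le c_Rs^\nu p(x)$ for $|y|\le R$ and $|x|\ge2R$. ∎

Now we prove the theorem.

**Sufficiency in (a) and (b).** Suppose that $h$ is admissible and $u_h$ has a local minimum at $(\mu,B)$. Put $H(x)=h(\mu+Bx)$. Then $\int Hp_{y,s}=u_h(\mu+By,sB)$, and Lemma 10 gives (MP).

**Sufficiency in (c).** Each factor satisfies (MP) by the same argument. It remains to show that (MP) passes to a product of two families.

Suppose that $u_h\ge c=u_h(\lambda_1^0,\lambda_2^0)$ on a neighborhood $U_1\times U_2$. Applying (MP) to $\int hq_{\lambda_2^0}\,dz_2$ gives $u_h(\cdot,\lambda_2^0)=c$. Applying (MP) in the second variable, for each $\lambda_1\in U_1$, then gives $u_h=c$ on $U_1\times U_2$. By (MP) again, $\int hq_{\lambda_2}\,dz_2=c$ a.e. for each $\lambda_2\in U_2$.

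For any Borel set $E$, the function $z_2\mapsto\int_E(h-c)q_{\lambda_1^0}\,dz_1$ thus has mean zero under every $q_{\lambda_2}$ with $\lambda_2\in U_2$. By (MP) it vanishes a.e. Hence $h=c$ a.e.

**Necessity in (a).** Write $B=\sigma I$. Let $\mathcal H$ be the span of the functions $\phi(v\cdot z)$ with $v\ne0$ and $\phi'\in C_c^\infty(\mathbb R)$. For such a function, $u_h(\mu,\sigma)=\mathbb E\phi(v\cdot\mu+\sigma Y)$ with $Y=v\cdot X$, which is smooth. Suppose that no $h\in\mathcal H$ satisfies (4) at $(0,1)$. Then (5) reads
$$\mathbb E\big[Q_v(Y)\phi''(Y)+\ell_v(Y)\phi'(Y)\big]=0,\qquad Q_v(y)=(v,y)^\top A(v,y),\quad\ell_v(y)=b\cdot(v,y).\tag{6}$$
That is, the density $g_v>0$ of $Y$ satisfies $(Q_vg_v)'=\ell_vg_v$.

Since $p$ is even, replacing $h(z)$ by $h(-z)$ replaces $u_h(\mu,\sigma)$ by $u_h(-\mu,\sigma)$. Averaging (5) with its reflection preserves $\operatorname{tr}A>0$. We may therefore assume that
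$$Q_v(y)=v^\top\Sigma v+ay^2,\qquad\ell_v(y)=-\gamma y,$$
where $\Sigma\succeq0$ and $a\ge0$ are not both zero.

If $a>0$, Lemma 9 gives $\Sigma\succ0$ and $g_v\propto(v^\top\Sigma v+ay^2)^{-(\nu+1)/2}$, with $\nu=1+\gamma/a>0$. These are the projections of the Student density with $N=a\Sigma^{-1}$.

If $a=0$, a direction with $v^\top\Sigma v>0$ shows that $\gamma>0$. A direction with $v^\top\Sigma v=0$ would then give $yg_v=0$, which is impossible. So $\Sigma\succ0$, and the $g_v$ are the projections of $\mathcal N(0,\Sigma/\gamma)$.

By the Cramér–Wold theorem, $p$ is Student or Gaussian. For every other even $p$, some $h\in\mathcal H$ satisfies (4), and Proposition 1(a) gives a trap.

**Necessity in (b).** Take this $h$ and average it over the orthogonal group. An orthogonal map only rotates $\mu$, so (4) still holds for the scalar family. The average is smooth and radial, say $h(z)=\theta(|z|)$.

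Let $\omega$ be uniform on the unit sphere. The profile $\theta$ is a finite combination of functions $t\mapsto\mathbb E\phi(t\,v\cdot\omega)$, so $t\theta'(t)$ and $t^2\theta''(t)$ are bounded. Hence $\|\nabla^jh(z)\|\le c(1+|z|)^{-j}$ for $j=1,2$, and $u_h$ is $C^2$ on the full family.

Write $X=R\omega$ with $R=|X|$ independent of $\omega$. Condition (4) for the scalar family gives
$$\mathbb E[R\theta'(R)]=0,\qquad\mathbb E[R^2\theta''(R)]>0,\qquad\mathbb E\nabla^2h(X)\succ0.$$
Consider a direction $(y,S)$ with $S$ symmetric. The first derivative of $u_h$ at $(0,I)$ is $\mathbb E[R\theta'(R)]\operatorname{tr}S/d=0$. In the second derivative, the cross term vanishes by symmetry, and so do the terms containing $\mathbb E[R\theta'(R)]$ by the identity above. What remains is
$$y^\top\mathbb E[\nabla^2h(X)]\,y+\mathbb E[R^2\theta''(R)]\;\mathbb E(\omega^\top S\omega)^2 ,$$
which is positive for $(y,S)\ne0$. So (4) holds for the full family, and hence for the diagonal one.

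**Necessity in (c).** In dimension one, $Q_1$ in (6) is a nonzero polynomial because $A\ne0$. Suppose that $p_i$ is neither Gaussian nor Pearson IV. Lemmas 8 and 9 then give a bounded $h(z_i)$ satisfying (4) in $(\mu_i,B_{ii})$. The function $u_h$ does not depend on the other parameters, so Proposition 1(a) applies. ∎

## C Proof of Theorem 3

(a) Put $\tilde T=T-\nabla\psi(\lambda_0)$ and $F=\nabla^2\psi(\lambda_0)$. Taking expectations under $q_{\lambda_0}$,
$$\nabla u_h(\lambda_0)=\mathbb E[h\tilde T],\qquad\nabla^2u_h(\lambda_0)=\mathbb E[h(\tilde T\tilde T^\top-F)].$$
If no bounded $h$ satisfies (4), Lemma 8 gives $\tilde T^\top A\tilde T+b\cdot\tilde T=\operatorname{tr}(AF)$ a.e. This is a convex quadric.

Conversely, any convex quadric containing $T$ a.e. can be written as $\tilde T^\top A\tilde T+b\cdot\tilde T=c$. Taking expectations gives $c=\operatorname{tr}(AF)$. So (5) holds for all admissible $h$, which excludes (4).

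(b) After an invertible affine change of $T$, either $|T|^2=1$ or $T_k=\sum_{i<k}T_i^2$. Let $h$ be admissible, and let $u_h$ have a local minimum $c$ at $\lambda_0$. The function
$$V(\lambda)=\int(h-c)e^{\lambda\cdot T}dz$$
is nonnegative near $\lambda_0$ and vanishes at $\lambda_0$. It solves $\Delta V=V$ in the first case and $\partial_kV=\sum_{i<k}\partial_i^2V$ in the second. By the strong maximum principle or the heat-ball formula, $V$ vanishes on an open set. Uniqueness of the Laplace transform and injectivity of $T$ give $h=c$ a.e. So (MP) holds.

(c) If $\Lambda$ is quadratic, part (b) applies. By part (a), it remains to show that $\Lambda$ is quadratic whenever its graph $\Gamma$ lies on a convex quadric $\{P=0\}$. Let $A$ be the quadratic part of $P$.

We have $\nabla^2\Lambda\succ0$. Also, $\Gamma$ is closed, since Fatou's lemma shows that $\Lambda\to\infty$ at the boundary of the open set $\mathcal Z$. If $\nabla P$ vanished at a zero of $P$, the quadric would be a proper affine subspace, which cannot contain $\Gamma$. So the quadric is a smooth hypersurface, and $\Gamma$ is open and closed in it.

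Differentiate $P(z,\Lambda(z))=0$ twice in a direction $v\ne0$. With $t=(v,v\cdot\nabla\Lambda)$, this gives
$$2t^\top At=-\partial_{d+1}P\;\,v^\top\nabla^2\Lambda\,v\ne0,$$
because the normal to a graph is never horizontal. Thus $\ker A$ contains no nonzero tangent vector. Either $A\succ0$, or $\ker A$ is a line along which $P$ is not constant. The quadric is therefore an ellipsoid or an elliptic paraboloid. It is connected, so it equals $\Gamma$.

A graph meets each vertical line at most once. This leaves only a paraboloid with vertical axis, so $\Lambda$ is quadratic. ∎

## D Proof of Theorem 4

Put $v=u_{\delta_{\lambda_0}}-u_{\delta_{\lambda_0}}(\lambda_0)$ and $\mathcal E(\rho)=\mathcal L(\rho)-\mathcal L(\delta_{\lambda_0})$. Let $\mathcal K$ be the closed ball of radius $R$ around $\lambda_0$. For $\rho$ supported in $\mathcal K$,
$$|\log(q_\rho/q_{\lambda_0})|\le RG_{\mathcal K}.\tag{7}$$
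By (3) and (A1), $\nabla^2u_\rho-\nabla^2v=O(R)$ uniformly. So for small $R$ there are $m,M,c_1,c_2>0$ such that, on $\mathcal K$ and for all such $\rho$,
$$mI\preceq\nabla^2u_\rho\preceq MI,\quad|\nabla u_\rho|\le M,\quad\mathrm{KL}(q_{\lambda'}\|q_\lambda)\le\tfrac M2|\lambda'-\lambda|^2,\quad c_1I\preceq C\preceq c_2I.$$
Apply (1) with base point $\delta_{\lambda_0}$, and then with base point $\rho$. This gives
$$\frac m2\int|\lambda-\lambda_0|^2d\rho\le\mathcal E(\rho)\le M\int|\lambda-\lambda_0|^2d\rho,\tag{8}$$
$$\mathcal E(\rho)\le\int\big(u_\rho-u_\rho(\lambda_0)\big)d\rho\le\frac1{2m}\int|\nabla u_\rho|^2d\rho.\tag{9}$$

Put $a=mR^2/8$ and $D=\{\lambda\in\mathcal K:v(\lambda)\le a\}$. The set $D$ lies within $R/2$ of $\lambda_0$. If $\mathcal E(\rho)\to0$, then $q_\rho\to q_{\lambda_0}$ pointwise by (8). By (7), dominated convergence and (3), there is therefore $e_0>0$ such that
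$$\mathcal E(\rho)\le e_0\quad\Longrightarrow\quad\sup_{\mathcal K}|\nabla u_\rho-\nabla v|\le\frac{c_1}{2c_2}\sqrt{ma}.$$
Suppose that $\rho$ is supported in $D$ and $\mathcal E(\rho)\le e_0$. We show that, for small $\eta$, one step preserves these conditions and contracts $\mathcal E$.

*Support.* For $\lambda\in D$, let $\lambda^+=\lambda-\eta C\nabla u_\rho(\lambda)$. It lies in $\mathcal K$ if $\eta c_2M\le R/2$. If $v(\lambda)\le a/2$, then $v(\lambda^+)\le a/2+\eta c_2M^2\le a$ for small $\eta$. Otherwise $|\nabla v(\lambda)|^2\ge2mv(\lambda)\ge ma$, and for small $\eta$,
$$v(\lambda^+)\le v(\lambda)-\tfrac12\eta c_1ma+\tfrac12\eta^2c_2^2M^3\le v(\lambda).$$
So $\bar\rho$ is supported in $D$. The weight update does not change the support.

*Descent.* By (1) and joint convexity of KL,
$$\mathcal L(\bar\rho)-\mathcal L(\rho)\le\int\big[u_\rho(\lambda^+)-u_\rho(\lambda)+\mathrm{KL}(q_{\lambda^+}\|q_\lambda)\big]d\rho\le-(\eta c_1-\eta^2Mc_2^2)\int|\nabla u_\rho|^2d\rho.$$
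For small $\eta$, (9) gives $\mathcal E(\bar\rho)\le(1-\eta c_1m)\mathcal E(\rho)$.

For the weights we argue as Nguyen et al. (2025) do. The updated distribution $\rho^+$ minimizes $\rho'\mapsto\eta\int u_{\bar\rho}\,d\rho'+\mathrm{KL}(\rho'\|\bar\rho)$. By (1) and data processing, for $\eta\le1$,
$$\mathcal L(\rho^+)-\mathcal L(\bar\rho)\le(1-1/\eta)\,\mathrm{KL}(\rho^+\|\bar\rho)\le0 .$$

Choose $r$ so that the ball of radius $r$ around $\lambda_0$ lies in $D$ and $Mr^2\le e_0$. Induction and (8) finish the proof. ∎

## E Proof of Proposition 5

For $t>0$, the target $\pi\propto q_{\lambda_0}e^{-th}$ has the nondegenerate trap $\delta_{\lambda_0}$. Its value is $\log\mathbb Ee^{-t(h-\mathbb Eh)}$, with expectations under $q_{\lambda_0}$. This takes every value in $(0,\infty)$, so we may fix $t$ for which it lies in $(a,b)$. Fix also a small closed ball $\mathcal K$ around $\lambda_0$ on which $\lambda_0$ is the unique minimizer of $\mathrm{KL}(q_\lambda\|\pi)$.

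Since $h$ is bounded, $\pi=\gamma q_{\lambda_0}+(1-\gamma)\tilde\pi$ for some $\gamma\in(0,1)$ and some density $\tilde\pi$. Approximate $\tilde\pi$ using (A2). This gives finite mixtures $\pi_j\ge\gamma q_{\lambda_0}$ that converge to $\pi$ in $L^1$ and a.e.

Put $X_j=\pi_j/\pi\ge c>0$ and $Y=G_{\mathcal K}^2\bar q_{\mathcal K}/\pi$. From $\log X_j\le\log(1+Y)+X_j/(1+Y)$ we get
$$|\log X_j|\,Y\le Y\big(|\log c|+\log(1+Y)\big)+X_j .$$
By (7), $\log(1+Y)=O(G_{\mathcal K})$, so the first term is $\pi$-integrable by (A1). The second term converges in $L^1(\pi)$. Generalized dominated convergence gives $\|\log X_j\|_{\mathcal K}\to0$.

Hence $\mathrm{KL}(q_\lambda\|\pi_j)\to\mathrm{KL}(q_\lambda\|\pi)$ uniformly on $\mathcal K$, and minimizers $\lambda_j\in\mathcal K$ of the former tend to $\lambda_0$. Let $h_j=\log(q_{\lambda_j}/\pi_j)$. All its norms are finite by (A1), because $\pi_j$ is a finite mixture. We have
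$$\mathrm{KL}(q_\lambda\|\pi_j)=u_{h_j}(\lambda)+\mathrm{KL}(q_\lambda\|q_{\lambda_j}),$$
so (3) gives $\nabla u_{h_j}(\lambda_j)=0$ for large $j$. Also $\|h_j-\log(q_{\lambda_0}/\pi)\|_{\mathcal K}\to0$, so $\nabla^2u_{h_j}(\lambda_j)\succ0$ for large $j$. Thus $\delta_{\lambda_j}$ is the required trap for $\pi_j$.

It remains to check (A2), which is classical in spirit (Diaconis and Ylvisaker, 1985). By the Hahn–Banach theorem, it suffices to show that $\sup_\lambda u_g(\lambda)\ge g(z_0)$ for every bounded $g$ and every Lebesgue point $z_0$ of $g$. This holds if there are components whose rescalings about $z_0$, at scales tending to zero, converge in $L^1$ to a fixed density.

For a location–scale family, take $(z_0,\sigma I)$ with $\sigma\to0$. For a conjugate family, take $\lambda=(n\nabla\Lambda(z_0),n)$ with $n\to\infty$. At scale $n^{-1/2}$, these densities converge to a Gaussian, and convexity of $\Lambda$ supplies an exponentially decaying majorant. ∎

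## F Proof of Theorem 6

By (A3),
$$1=\int e^{-f(z+v)}dv\ge e^{-f(z)}\int e^{-\nabla f(z)\cdot v-\beta|v|^2/2}dv\ge e^{-f(z)}\int e^{-\beta|v|^2/2}dv,$$
so $f$ is bounded below. It also grows at most quadratically. Together with the last part of (A3), this gives
$$\mathbb E\sup_{|\lambda|\le R}|f(\mu+BX)|<\infty\qquad\text{for every }R.\tag{10}$$
For $\rho\in\mathcal P_c$ the density $q_\rho$ is bounded, so $\mathcal L(\rho)$ and the entropy of $q_\rho$ are finite.

Let $\rho_n\in\mathcal P_c$ satisfy $\mathcal L(\rho_n)\le M$ and $\varepsilon_n:=\Delta_r(\rho_n)\to0$. Write $q_n=q_{\rho_n}$ and $h_n=h_{\rho_n}$. It suffices to find a subsequence along which $q_n\to\pi$ in $L^1$.

**Step 1: Compactness of the densities.** Let $\zeta$ be a symmetric distribution on the ball of radius $t\le r$ in $\mathbb R^d$. Shifting all locations by $v\sim\zeta$ is an allowed move. It produces $q_n*\zeta$ and raises the mean of $f$ by at most $\beta t^2/2$. The gain in entropy therefore satisfies
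$$\int\mathrm{KL}\big(q_n(\cdot-v)\,\|\,q_n*\zeta\big)\,d\zeta(v)\le\varepsilon_n+\beta t^2/2.\tag{11}$$

First take $\zeta$ uniform on $\{\pm w/2\}$. Since $\mathrm{KL}(g\|g')\ge\|\sqrt g-\sqrt{g'}\|_2^2$, we get
$$\|\sqrt{q_n}(\cdot-w)-\sqrt{q_n}\|_2^2\le4\varepsilon_n+\beta|w|^2/2\qquad(|w|\le2r).$$
The $q_n$ are tight because $\mathcal L(\rho_n)\le M$. By the Kolmogorov–Riesz theorem, along a subsequence $\sqrt{q_n}\to\sqrt q$ in $L^2$ and a.e., for some density $q$. Thus $q_n\to q$ in $L^1$, and $\mathrm{KL}(q\|\pi)\le M$. The limit of the last display shows that $\sqrt q\in H^1(\mathbb R^d)$.

Next take $\zeta$ uniform on the ball of radius $t$, so that $q_n*\zeta\le b_t$ for a constant $b_t$. For $x>N_t:=\max\{1,(eb_t)^2\}$ and $0<x'\le b_t$, we have $x\log(x/x')-x+x'\ge\frac12x\log x$. The left side is nonnegative for all $x$. So (11) gives $\int_{q_n>N_t}q_n\log q_n\le2\varepsilon_n+\beta t^2$. Since $t$ is arbitrary,
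$$\lim_{N\to\infty}\limsup_n\int_{q_n>N}q_n\log q_n=0.\tag{12}$$

**Step 2: The limit of the mixing distributions.** Suppose that $|\lambda|\to\infty$ and $\lambda/|\lambda|\to(\mu_*,B_*)$. Then $\mu_*+B_*X\ne0$ a.s., so $|\mu+BX|\to\infty$ a.s. Hence the mass that $q_\lambda$ gives to any fixed ball tends to zero as $|\lambda|\to\infty$. Tightness of $(q_n)$ thus implies tightness of $(\rho_n)$ on the closure $\bar\Omega$. Pass to a subsequence with $\rho_n\to\rho$ weakly. The limit may charge singular matrices $B$.

Let $\mathbb E_n$ and $\mathbb E$ denote expectations for $(\lambda,X)\sim\rho_n\otimes p$ and $\rho\otimes p$. The variable $Z=\mu+BX$ has density $q_n$ and $q$, respectively. Put $h=\log(q/\pi)$, so that $\mathbb E|h(Z)|<\infty$. We claim that
$$\mathbb E_n[\phi\,h_n(Z)]\to\mathbb E[\phi\,h(Z)]\tag{13}$$
for every bounded continuous $\phi(\lambda,X)$ that vanishes for large $|\lambda|$.

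Let $h_n^N$ and $h^N$ be the truncations to $[-N,N]$. Since $q_n=\pi e^{h_n}$, we have $\int q_n(-N-h_n)_+\le e^{-N}$. Also
$$(h_n-N)_+\le(\log q_n-N/2)_++(f-N/2)_+ .$$
By (10) and (12), it therefore suffices to prove (13) for the truncations. For bounded continuous $g$, weak convergence gives $\mathbb E_n[\phi g(Z)]\to\mathbb E[\phi g(Z)]$. Step 1 gives $\int q_n|h_n^N-g|\to\int q|h^N-g|$. The last integral can be made arbitrarily small by the choice of $g$, which proves (13).

**Step 3: A variational inequality.** Let $\phi_n(\lambda,X)$ be bounded by a constant $c$. Suppose that, for all small $t>0$ uniformly in $n$, the law of $Z$ under $(1+t\phi_n)\,\rho_n\otimes p$ is the mixture produced by an allowed move. Its density relative to $q_n$ lies within $tc$ of $1$, so its KL divergence from $q_n$ is at most $t^2c^2$. By (1),
$$-\varepsilon_n\le t\,\mathbb E_n[\phi_nh_n(Z)]+t^2c^2 .$$
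Letting $n\to\infty$ and then $t\to0$ gives
$$\liminf_n\mathbb E_n[\phi_nh_n(Z)]\ge0.\tag{14}$$

**Step 4: The function $h$ is constant on each component.** Let $\chi:\bar\Omega\to[0,1]$ be continuous and vanish for $|\lambda|\ge R$. Take $(y,s)$ with $s>0$ and $R(|y|+|s-1|)\le r$, and with $s<1$ in the Gaussian case. Move a fraction $t\chi(\lambda)$ of each component $(\mu,B)$ to $(\mu+By,sB)$. This move is allowed. It corresponds to the bounded continuous function
$$\phi=\chi(\lambda)\big(p_{y,s}(X)/p(X)-1\big).$$

Put $H_\lambda(x)=h(\mu+Bx)$, which lies in $L^1(p)$ for $\rho$-a.e. $\lambda$. Since $\chi$ is arbitrary, (13) and (14) give
$$\int H_\lambda\,p_{y,s}\ge\int H_\lambda\,p\qquad\text{for }\rho\text{-a.e. }\lambda\text{ with }|\lambda|<R .$$
Outside one null set, this holds for a countable dense set of the pairs $(y,s)$, and by continuity for all of them. Since $R$ is arbitrary, Lemma 10 shows that $H_\lambda$ is a.e. equal to a constant $c(\lambda)$, for $\rho$-a.e. $\lambda$. That is, $h(Z)=c(\lambda)$ a.s.

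**Step 5: Conclusion.** Let $\chi_1,\chi_2\ge0$ be continuous, vanish outside a common ball of diameter $r$, and have positive $\rho$-integrals. Reweighting inside this ball is allowed, so (14) applies to
$$\phi_n=\frac{\chi_1}{\int\chi_1\,d\rho_n}-\frac{\chi_2}{\int\chi_2\,d\rho_n}$$
and to $-\phi_n$. By (13), the averages of $c(\lambda)$ under $\chi_1\rho$ and $\chi_2\rho$ agree. So $c(\lambda)$ is $\rho$-a.e. constant on each open ball of diameter $r$.

Countably many such balls cover $\bar\Omega$, so $h(Z)$ a.s. takes values in a countable set. The same is then true of $\sqrt{q/\pi}$, Lebesgue-a.e. This function lies in $H^1_{\rm loc}$ by Step 1. The gradient of a Sobolev function vanishes a.e. on each of its level sets (Gilbarg and Trudinger, 2001, Lemma 7.7). Hence $\sqrt{q/\pi}$ is constant, and $q=\pi$. ∎
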